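# On the complexity of homogeneous lifts and gap-free duals in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pólik and Terlaky lowered the complexity parameter of Ramana's gap-free dual by rewriting it over a homogeneous cone. We ask how far such reformulations can go if the dimension of the cone is unrestricted. Over general cones, every polytope in $\mathbb R^d$ has a formulation with parameter at most $d+1$. We prove that for every $\gamma>0$ there are a fixed dimension $d$ and explicit polytopes in $\mathbb R^d$ with $N\to\infty$ vertices whose homogeneous formulations all have parameter at least $N^{1/4-\gamma}$. The same bound holds for gap-free duals of the polar linear programs, provided that the objective vector enters only the right-hand side, and does so affinely. We also show that $\varepsilon$-approximating the quartic moment body in $\nu\ge52$ variables requires parameter $\varepsilon^{-\Theta(\nu)}$ as $\varepsilon\to0$.

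*Key words:* gap-free duals, homogeneous cones, Siegel cone, barrier parameter, extended formulations

## 1. Introduction

Ramana [19] constructed a dual for semidefinite optimization that has no duality gap and needs no constraint qualification. Pólik and Terlaky [18] noticed that its Schur complement constraints describe Siegel cones, and thereby roughly halved its complexity parameter. The principle behind this is general: the parameter of a homogeneous cone is its rank, however large its dimension may be. They closed by asking how low the parameter of an explicit gap-free dual can be made.

We study the limits of this principle. The natural target is the number of variables, since every cone of dimension $d+1$ has a barrier with parameter at most $d+1$ [9]. That barrier has no closed form in general, whereas the optimal barriers of homogeneous cones do. So we ask:

*Can every polytope in $\mathbb R^d$ be formulated over a homogeneous cone whose rank is bounded in terms of $d$?*

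In the plane the answer is yes (Section 3.2), although generic polygons need arbitrarily large semidefinite formulations. We prove that in sufficiently large fixed dimension the answer is no. The required rank grows like a power of the number of vertices, and the bound survives approximation (Theorem 4.1 and Corollaries 4.4–4.6).

The proof has two parts. The automorphisms of a homogeneous cone yield an inequality that the cone over a square violates, and its constant is only polylogarithmic in the rank. An averaging argument then extracts a near-copy of the square configuration from any formulation with a small parameter.

### 1.1. Notations

Cones are finite dimensional, closed, convex and pointed, with nonempty interior. The dual of $\mathcal K$ is $\mathcal K^*$, and $\langle A,B\rangle$ is the pairing between their spaces. The *complexity parameter* $\vartheta(\mathcal K)$ is the least parameter of a logarithmically homogeneous self-concordant barrier for $\mathcal K$. We write $\preceq$ for the semidefinite order, $\|\cdot\|_2$ for the spectral norm and $|\cdot|$ for the Euclidean norm. Hausdorff distances refer to the maximum norm.

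The *quartic moment map* is
$$\Phi:\mathbb R^\nu\to\mathbb R^d,\qquad \Phi(s)=(s^\alpha)_{1\le|\alpha|\le4},\qquad d=\binom{\nu+4}{4}-1 .$$

## 2. Gap-free duals as lifts

Consider the primal problem
$$\max\{b^Ty:\ y\in\mathcal F\},\tag{P}$$
where $\mathcal F\subset\mathbb R^d$ is given by linear inequalities or by a linear matrix inequality.

**Definition 2.1.** *A* gap-free dual of (P) over $\mathcal K$ *is a problem*
$$\inf\{c(X,w):\ \mathcal A(X,w)=h+Hb,\ X\in\mathcal K,\ w\text{ free}\}\tag{D}$$
*whose optimal value equals that of* (P) *for every $b$. The linear maps $c,\mathcal A,H$, the vector $h$ and the cone $\mathcal K$ may depend on $\mathcal F$ in any way, but not on $b$.*

The duals in [18, 19] have this form, as does the usual dual of a linear program. The standard iteration bound for interior-point methods over $\mathcal K$ is proportional to $\sqrt{\vartheta(\mathcal K)}$ [15].

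### 2.1. Lifts and factorizations

**Definition 2.2.** *A set $C\subset\mathbb R^d$ has a* lift over $\mathcal K$ *if, for some affine space $\mathcal M$,*
$$C=\{z:\ (z,X)\in\mathcal M\text{ for some }X\in\mathcal K\}.$$

Additional free variables change nothing, since they can be projected out of $\mathcal M$. We use the following variant of the factorization theorem of Yannakakis [25] and Gouveia, Parrilo and Thomas [4]. It needs no constraint qualification.

**Lemma 2.3.** *Let the nonempty bounded set $C$ have a lift over $\mathcal K$, and put $\mathcal K'=\mathcal K\times\mathbb R_+$. Take finitely many points $z_i\in C$, finitely many affine functions $\ell_j$ that are nonnegative on $C$, and $\delta>0$. Then there are $A_i\in\operatorname{int}\mathcal K'$ and $B_j\in\operatorname{int}\mathcal K'^*$ with*
$$|\langle A_i,B_j\rangle-\ell_j(z_i)|\le\delta\quad\text{for all }i,j.$$

*Proof.* As $C$ is bounded, $\mathcal M$ has no direction $(z,0)$ with $z\ne0$. So it is the graph of an affine map $z=\pi(X)$ on an affine space $\mathcal M_0$. Choose $X_i\in\mathcal K\cap\mathcal M_0$ with $\pi(X_i)=z_i$, an element $E\in\operatorname{int}\mathcal K^*$, and $R>\max_i\langle X_i,E\rangle$. Put
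$$\mathcal M'=\{(X,R-\langle X,E\rangle):X\in\mathcal M_0\},\qquad\mathcal N=\operatorname{span}\mathcal M'.$$

The functional $(E,1)\in\operatorname{int}\mathcal K'^*$ equals $R$ on $\mathcal M'$. Hence every nonzero point of $\mathcal K'\cap\mathcal N$ is a positive multiple of a point of $\mathcal K'\cap\mathcal M'$. Therefore $\ell_j\circ\pi+\delta/2$ extends from $\mathcal M'$ to a linear functional on $\mathcal N$ that lies in the interior of the dual of $\mathcal K'\cap\mathcal N$.

That dual is the closure of the restriction of $\mathcal K'^*$ to $\mathcal N$. Its interior is thus the restriction of $\operatorname{int}\mathcal K'^*$, which gives $B_j$. For $A_i$ take an interior point sufficiently close to $(X_i,R-\langle X_i,E\rangle)$. ∎

### 2.2. The known lower bounds

Most known bounds concern the matrix order of a semidefinite lift. In growing dimension, Lee, Raghavendra and Steurer [14] proved the first superpolynomial bounds for explicit polytopes. Exponential and nearly exponential bounds followed in [16] and [11]. In fixed dimension, a generic $N$-gon needs order at least $(2N)^{1/4}$ [5], and Scheiderer [21] showed that certain moment bodies have no semidefinite lift at all.

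A homogeneous cone of dimension $n$ is a slice of a semidefinite cone of order at most $n$ [2, 3]. Through this representation the results above bound the dimension of a homogeneous lift, but not its rank. The counting arguments of Brown, Pashkovich and Tunçel [1] also depend on the dimension of the cone. Saunderson [20] has dimension-free obstructions based on chains of faces. They exclude products of cones with short chains, but do not force unbounded rank for sets of fixed dimension.

## 3. A square inequality for homogeneous cones

### 3.1. Homogeneous cones

A cone is *homogeneous* if its automorphisms act transitively on its interior. Its *rank* is the number of steps in Vinberg's recursive construction by Siegel cones [24, 8]. Rank is additive over products.

**Theorem 3.1.** *Homogeneous cones have the following properties.*

1. *(Güler and Tunçel [8]; see [15] for the dual cone.) If $\mathcal K$ has rank $r$, then $\vartheta(\mathcal K)=\vartheta(\mathcal K^*)=r$.*

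2. *(Ishi [10]; see also [6].) Let $\mathcal V_{ij}\subset\mathbb R^{n_i\times n_j}$, $r\ge i>j\ge1$, be subspaces with*
$$\mathcal V_{ij}\mathcal V_{jl}\subset\mathcal V_{il},\qquad\mathcal V_{il}\mathcal V_{jl}^T\subset\mathcal V_{ij}\quad(i>j>l),\qquad MM^T\in\mathbb RI\quad(M\in\mathcal V_{ij}).$$
*Let $\mathcal Z$ and $\mathcal T$ be the spaces of symmetric and of lower triangular block matrices, respectively, whose diagonal blocks are multiples of the identity and whose $(i,j)$ blocks lie in $\mathcal V_{ij}$ for $i>j$. Then $\{Z\in\mathcal Z:Z\succeq0\}$ is a homogeneous cone of rank $r$. The matrices $T\in\mathcal T$ with positive diagonal act transitively on its interior by $Z\mapsto TZT^T$. Every homogeneous cone of rank $r$ is linearly isomorphic to a cone of this form.*

The barrier supplies a norm in which the factors of Lemma 2.3 are bounded. Related normalizations appear in [1].

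**Lemma 3.2.** *Let $\mathcal K$ have a logarithmically homogeneous self-concordant barrier with parameter $r$. Given finitely many $A_i\in\operatorname{int}\mathcal K$, there are a point $\bar A$ in their convex hull and a Euclidean norm $\|\cdot\|$ such that*
$$\|A_i\|\le r\ \text{ for all }i,\qquad\|Z\|\bar A\pm Z\in\mathcal K\ \text{ for all }Z.$$

*Proof.* Let $\bar A$ minimize the barrier $F$ over the convex hull, and let $\|\cdot\|$ be the norm defined by $F''(\bar A)$. The second assertion is the Dikin ellipsoid inclusion [15]. For the first,
$$\|A_i\|\le\langle A_i,-F'(\bar A)\rangle\le\langle\bar A,-F'(\bar A)\rangle=r .$$
The middle step is the optimality of $\bar A$. The other two are standard properties of such barriers, see [1, Lemma 4]. ∎

### 3.2. Polygons have bounded rank

The following example shows that rank behaves very differently from semidefinite order. It is not used later.

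**Example 3.3.** *Every polygon has a lift over a homogeneous cone of rank six.*

In Theorem 3.1 take $(n_1,n_2,n_3)=(n^2,n,1)$ and $\mathcal V_{21}=\{I_n\otimes a^T:a\in\mathbb R^n\}$, and leave $\mathcal V_{31},\mathcal V_{32}$ unrestricted. Let $T$ be the block column with blocks $I$, $I_n\otimes a^T$, $u^T$. Let $A$ be $TT^T$ with a number $h\ge0$ added to its last diagonal entry. Then $A$ lies in the cone, and the quadratic form of $A$ at $(z,w,1)$ is
$$h+|z+w\otimes a+u|^2.\tag{1}$$
For fixed $z$ and $w$, evaluating this quadratic form is an element of the dual cone.

Rotate the polygon so that no edge is vertical. After a translation and a shear, its lower boundary is the graph of a nondecreasing convex function $\varphi$ on $[0,x_{\max}]$ with $\varphi(0)=0$. Let $\varphi^*$ be its conjugate. A vertex $(x,\varphi(x)+h)$ has slack $h+\varphi(x)+\varphi^*(y)-xy$ in the lower edge of slope $y$. The sets
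$$U_x=\{(s,v):0\le s\le x,\ 0\le v\le\varphi'(s)\},\qquad Z_y=\{(s,v):0\le s\le x_{\max},\ \varphi'(s)<v\le y\}$$
are disjoint, have areas $\varphi(x)$ and $\varphi^*(y)$, and cover $[0,x]\times[0,y]$. So the slack equals
$$h+\big\|1_{Z_y}-1_{[0,x]\times[0,y]}+1_{U_x}\big\|_{L^2}^2 .$$
Only finitely many step functions occur, so this has the form (1). Here $(a,u,h)$ depends on the vertex and $(z,w)$ on the edge.

A second cone handles the upper edges. Over the product $\mathcal K$ of the two cones, the slack of vertex $i$ in edge $j$ is then $\langle A_i,B_j\rangle$. The polygon is the set of points whose slacks equal $\langle X,B_j\rangle$ for some $X\in\mathcal K$ and all $j$.

### 3.3. The square inequality

Put $\kappa(r)=1+2\lceil\log_2r\rceil$.

**Theorem 3.4.** *Let $\mathcal K$ be homogeneous of rank $r$. Suppose that $A_0,\dots,A_3\in\mathcal K$ and $B_0,\dots,B_3\in\mathcal K^*$ satisfy*
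$$A_0+A_2=A_1+A_3=U,\qquad B_0+B_2=B_1+B_3=V.$$
*Then*
$$\langle A_1,B_0-B_1\rangle^2\le2\kappa(r)^2\,\langle U,V\rangle\,\big(\langle A_0,B_0+B_1\rangle+\langle A_2,B_2+B_3\rangle\big).\tag{2}$$

The cone over a square violates (2) for every constant. To see this, take its vertices as the $A_a$, the edges through $A_0$ as $B_0,B_1$, and the opposite edges as $B_2,B_3$. For semidefinite cones, the exclusion of this configuration is familiar from Tsirelson's bound [23].

*Proof.* Add a small interior point to each $A_a$ and pass to the limit at the end. We may thus assume that $U$ is interior. By Theorem 3.1 we may further assume that $\mathcal K=\{Z\in\mathcal Z:Z\succeq0\}$ and $U=I$. Then $0\preceq A_a\preceq I$.

Write $A_1=T+T^T$ with $T\in\mathcal T$. We bound $T$ by the usual dyadic argument for triangular truncation [12]. Its block diagonal has norm at most $1/2$. Repeated halving of $\{1,\dots,r\}$ splits its strictly lower part into at most $\lceil\log_2r\rceil$ matrices. Each consists of submatrices of $A_1$ with disjoint rows and disjoint columns, so it has norm at most one. Hence $\|T\|_2\le\kappa/2$, where $\kappa=\kappa(r)$.

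Let $A\in\mathcal K$ with $A\preceq I$, and put $\xi(A)=TA+AT^T$. The matrix
$$(I+\tau T)A(I+\tau T)^T=A+\tau\,\xi(A)+\tau^2\,TAT^T$$
lies in $\mathcal Z$ for small $\tau$. Hence its coefficients lie in $\mathcal Z$. Being positive semidefinite, it then lies in $\mathcal K$ for every real $\tau$. Likewise $\frac{\kappa^2}4I-TAT^T\in\mathcal K$. So for $B\in\mathcal K^*$,
$$\langle A,B\rangle+\tau\langle\xi(A),B\rangle+\tfrac14\tau^2\kappa^2\langle U,B\rangle\ge0\quad\text{for all }\tau,$$
and therefore
$$|\langle\xi(A),B\rangle|\le\kappa\sqrt{\langle A,B\rangle\langle U,B\rangle}.\tag{3}$$

Now $A_1=\xi(I)=\xi(A_0)+\xi(A_2)$ and $B_0-B_1=B_3-B_2$. Thus
$$\langle A_1,B_0-B_1\rangle=\langle\xi(A_0),B_0-B_1\rangle+\langle\xi(A_2),B_3-B_2\rangle .$$
Apply (3) to the four terms. The Cauchy–Schwarz inequality and $\sum_bB_b=2V$ give (2). ∎

## 4. The complexity of homogeneous lifts

**Theorem 4.1.** *For every integer $k\ge1$ there is a constant $c_k>0$ with the following property. Let $\nu\ge4k+48$ and $L\ge1$. Let $G\subset[-1,1]^\nu$ have Hausdorff distance at most $1/L$ from the cube, and let $C\subset\mathbb R^d$ have Hausdorff distance at most $L^{-4}$ from $\operatorname{conv}\Phi(G)$. If $C$ has a lift over a homogeneous cone $\mathcal K$, of any dimension, then*
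$$\vartheta(\mathcal K)\ \ge\ c_k\,\frac{L^k}{(\log2L)^{4k+12}} .$$

Until the end of Section 4.3 we put
$$\sigma=k+4,\qquad q=2k+24,$$
so that $2q\le\nu$. All constants implied by $O(\cdot)$ depend only on $k$.

The factors given by Lemma 2.3 need not satisfy the linear relations in Theorem 3.4. We shall create these relations by averaging. The defects of the relations will be differences of order six, while the slacks have degree only four. This gap makes the defects negligible.

### 4.1. A nonnegative quartic

For $u,v\in\mathbb R^6$ and $0<\delta\le1$ define
$$\alpha(u)=\tfrac12(3+u_1u_2+u_3u_4+u_5u_6),\qquad\zeta=\alpha(v)-\alpha(u),$$
$$\Pi=\sum_{j=1}^6\big((u_j^2-1)^2+(v_j^2-1)^2\big),\qquad p(u,v)=\zeta(\zeta-1)+\delta+\Pi/\delta .$$
The term $\zeta(\zeta-1)$ is a version of the knapsack polynomial used in [7, 14].

**Lemma 4.2.** *The quartic $p$ is nonnegative on $\mathbb R^{12}$.*

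*Proof.* We have $\zeta(\zeta-1)\ge-\operatorname{dist}(\zeta,\mathbb Z)$. Replace every coordinate by its sign, counting zero as positive. This makes $\zeta$ an integer. It changes $u_1u_2$ by $\big||u_1u_2|-1\big|$, which is at most $|u_1^2-1|+|u_2^2-1|$ because $|u_1u_2|$ lies between $u_1^2$ and $u_2^2$. The same holds for the other five products. Hence
$$\operatorname{dist}(\zeta,\mathbb Z)\le\tfrac12\sqrt{12\,\Pi}\le2\sqrt\Pi\le\delta+\Pi/\delta.\qquad∎$$

On $\{\pm1\}^6$ the function $\alpha$ takes the values $0,1,2,3$ with frequencies
$$(\mu_0,\mu_1,\mu_2,\mu_3)=\tfrac18(1,3,3,1).$$
The character $\chi(u)=u_1\cdots u_6$ equals $(-1)^{3-\alpha(u)}$ there.

### 4.2. Averaging over subspheres

Let $\mathcal S$ be the unit sphere in $\mathbb R^q$, and let $\Omega=\{\Theta\in\mathbb R^{6\times q}:\Theta\Theta^T=I\}$. Both carry their uniform probability measures.

For $w\in\mathbb R^6$ with $|w|<1$, the orthogonal group acts transitively on the pairs $(x,\Theta)$ with $\Theta x=w$. Let $P_w$ be the invariant probability measure on these pairs. Its marginals are uniform. Its two conditional expectations are mutually adjoint contractions between $L^2(\mathcal S)$ and $L^2(\Omega)$:
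$$(M_wf)(\Theta)=\text{the mean of }f\text{ over }\{x:\Theta x=w\},$$
$$(M_w^*g)(x)=\text{the mean of }g\text{ over }\{\Theta:\Theta x=w\}.$$

That spherical averages depend regularly on their parameter in operator norm is an idea of Lafforgue [13]; see [17] for higher derivatives. We prove the form that we need.

**Lemma 4.3.** *Let $\Lambda=\{0,\dots,\sigma-1\}^6$ and $0<t\le\eta\le1/(5\sigma)$. There are numbers $c_\lambda=O((t/\eta)^6)$ such that*
$$2^{-6}\sum_{u\in\{\pm1\}^6}\chi(u)M_{tu}=\sum_{\lambda\in\Lambda}c_\lambda M_{\eta\lambda}+R,\qquad\|R\|_{L^2\to L^2}=O(\eta^\sigma).$$

*Proof.* Take continuous $f$ and $g$ of unit $L^2$ norm, and put $\varphi(w)=\int f(x)g(\Theta)\,dP_w$. This function is continuous, and $|\varphi|\le1$.

For independent uniform $x$ and $\Theta$, the vector $\Theta x$ has density $\rho(w)$ proportional to $(1-|w|^2)_+^{(q-8)/2}$. By invariance, the conditional law of $(x,\Theta)$ given $\Theta x=w$ is $P_w$. Hence, for $\omega\in\mathbb R^6$,
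$$\int e^{i\omega^Tw}\rho(w)\varphi(w)\,dw=\mathbb E_\Theta\Big[g(\Theta)\,\mathbb E_x\,f(x)e^{i(\Theta^T\omega)^Tx}\Big].\tag{4}$$
Here $\Theta^T\omega=|\omega|\theta$ with $\theta$ uniform on $\mathcal S$.

The operator $f\mapsto\mathbb E_xf(x)e^{i|\omega|\theta^Tx}$ multiplies spherical harmonics of degree $j$ by
$$i^j\,\Gamma(q/2)\,(2/|\omega|)^{q/2-1}J_{j+q/2-1}(|\omega|),$$
see [22, Chapter IV]. These Bessel functions are bounded by one. By the Cauchy–Schwarz inequality, (4) is therefore
$$O(|\omega|^{1-q/2})=O(|\omega|^{-\sigma-7}).$$
It is also at most one in modulus. Fourier inversion on $\mathbb R^6$ shows that $\rho\varphi$ has continuous derivatives up to order $\sigma$, all of size $O(1)$. The same holds for $\varphi$ on $|w|\le1/2$, where $\rho$ is smooth and positive.

Let $e_\lambda$ be the tensor product Lagrange polynomials of the grid $\Lambda$, and set
$$c_\lambda=2^{-6}\sum_u\chi(u)\,e_\lambda(tu/\eta).$$
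Summation against $\chi$ annihilates all monomials of degree below six. So $c_\lambda=O((t/\eta)^6)$.

By interpolation, the expression
$$2^{-6}\sum_u\chi(u)\varphi(tu)-\sum_\lambda c_\lambda\varphi(\eta\lambda)$$
vanishes when $\varphi$ is replaced by its Taylor polynomial of degree $\sigma-1$ at the origin. All the nodes have length $O(\eta)$ and at most $1/2$. The expression is therefore $O(\eta^\sigma)$. It equals $\mathbb E[g\cdot Rf]$, and continuous functions are dense in $L^2$. ∎

### 4.3. Proof of Theorem 4.1

Let $\mathcal K'=\mathcal K\times\mathbb R_+$, and let $r=\vartheta(\mathcal K)+1$ be its rank. Put
$$\delta=\frac{\delta_0}{\kappa(r)^2},\qquad t=\frac1{\delta L},\qquad\eta=\frac t\delta .$$
The constant $\delta_0\in(0,1]$ depends only on $k$ and is fixed in Step 5. The implied constants in Steps 1–5 do not depend on it. We show that the two inequalities
$$\eta\le\frac1{5\sigma},\qquad r\eta^\sigma\le\delta^2t^4\tag{5}$$
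cannot both hold. Suppose that they do.

**Step 1: the factorization.** Partition $\mathcal S\times\mathcal S$ and $\Omega\times\Omega$ into finitely many Borel cells of diameter at most $1/L$. For $s\in\mathbb R^\nu$, let $s^1$ and $s^2$ be its first two blocks of $q$ coordinates.

For each cell of $\mathcal S\times\mathcal S$, choose $s\in G$ with $(s^1,s^2)$ within $O(1/L)$ of the cell. Then choose a point of $C$ within $2L^{-4}$ of $\Phi(s)$ in the maximum norm.

For each cell of $\Omega\times\Omega$, choose a member $(\tilde\Theta,\tilde\Theta')$. The polynomial
$$s\mapsto p(\tilde\Theta s^1/t,\ \tilde\Theta's^2/t)$$
is an affine function of $\Phi(s)$. By Lemma 4.2 this affine function is nonnegative on $\operatorname{conv}\Phi(G)$. The absolute values of its coefficients sum to $O(\delta^{-1}t^{-4})$. Moving its argument by $2L^{-4}$ therefore changes its value by $O(\delta^3)$. In particular, adding a constant of size $O(\delta^3)$ makes it nonnegative on $C$.

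Apply Lemma 2.3 to these points and functions. We obtain maps
$$A:\mathcal S\times\mathcal S\to\operatorname{int}\mathcal K',\qquad B:\Omega\times\Omega\to\operatorname{int}\mathcal K'^*,$$
constant on cells, such that
$$\langle A(x,x'),B(\Theta,\Theta')\rangle=p\big((\Theta x,\Theta'x')/t+e\big)+O(\delta).\tag{6}$$
The error $e$ depends on the arguments and satisfies $|e|=O(1/(Lt))=O(\delta)$.

Lemma 3.2, applied to the values of $A$ and of $B$, gives points $\bar A,\bar B$ and two Euclidean norms. In these norms $\|A\|\le r$ and $\|B\|\le r$ everywhere.

**Step 2: averaging.** For $\Theta\in\Omega$ and $x'\in\mathcal S$ define
$$A^w=\big(M_wA(\cdot,x')\big)(\Theta)\in\mathcal K',\qquad B^w=\big(M_w^*B(\Theta,\cdot)\big)(x')\in\mathcal K'^* .$$
Then $\langle A^w,B^{w'}\rangle$ is an average of (6) over arguments with $\Theta x=w$ and $\Theta'x'=w'$.

At distance $O(\delta)$ from $\{\pm1\}^{12}$ we have $\Pi=O(\delta^2)$. Hence, for $u,v\in\{\pm1\}^6$ with $\alpha(u)=a$ and $\alpha(v)=b$,
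$$\langle A^{tu},B^{tv}\rangle=(b-a)(b-a-1)+O(\delta).\tag{7}$$
Since $p(u,v)=O(\delta^{-1}(1+|u|+|v|)^4)$, we also have
$$\langle A^w,B^{w'}\rangle=O(\delta^{-5})\quad\text{if }|w|,|w'|=O(\eta),\tag{8}$$
and
$$\langle X,Y\rangle=O(\delta^{-1}t^{-4})\tag{9}$$
for all $X$ and $Y$ in the convex hulls of the values of $A$ and $B$.

For $a,b\in\{0,1,2,3\}$ put
$$A_a=2^{-6}\sum_{\alpha(u)=a}A^{tu},\qquad B_b=2^{-6}\sum_{\alpha(v)=b}B^{tv},$$
where $u$ and $v$ range over $\{\pm1\}^6$. By (7),
$$\langle A_a,B_b\rangle=\mu_a\mu_b(b-a)(b-a-1)+O(\delta).\tag{10}$$

**Step 3: the defects.** Since $\chi=(-1)^{3-\alpha}$, Lemma 4.3 and its adjoint give
$$D_A:=A_1+A_3-A_0-A_2=\sum_\lambda c_\lambda A^{\eta\lambda}+R_A,$$
$$D_B:=B_1+B_3-B_0-B_2=\sum_\lambda c_\lambda B^{\eta\lambda}+R_B .$$
Here $c_\lambda=O(\delta^6)$, $R_A=(RA(\cdot,x'))(\Theta)$ and $R_B=(R^*B(\Theta,\cdot))(x')$.

Apply the bound on $\|R\|=\|R^*\|$ to each coordinate in an orthonormal basis, and sum the squares. This gives
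$$\mathbb E_{\Theta,x'}\big(\|R_A\|^2+\|R_B\|^2\big)=O(r^2\eta^{2\sigma}),$$
regardless of the dimension of the cone. By (5), we can fix $\Theta$ and $x'$ so that
$$\|R_A\|+\|R_B\|=O(\delta^2t^4).\tag{11}$$

**Step 4: removing the defects.** Let
$$N_A=\sum_\lambda|c_\lambda|A^{\eta\lambda}+\|R_A\|\bar A,\qquad N_B=\sum_\lambda|c_\lambda|B^{\eta\lambda}+\|R_B\|\bar B .$$
By Lemma 3.2, $N_A\pm D_A\in\mathcal K'$ and $N_B\pm D_B\in\mathcal K'^*$.

We claim that $\langle N_A,B_b\rangle$, $\langle A_a,N_B\rangle$ and $\langle N_A,N_B\rangle$ are all $O(\delta)$. Each expands into $O(1)$ terms, which are of two kinds.

- A term containing neither $\bar A$ nor $\bar B$ has coefficient $O(\delta^6)$, and (8) applies to it.
- Any other term has coefficient $O(\delta^2t^4)$ by (11), and (9) applies to it.

This proves the claim. Now make the replacements
$$A_0\leftarrow A_0+N_A,\qquad A_3\leftarrow A_3+N_A-D_A,$$
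$$B_0\leftarrow B_0+N_B,\qquad B_3\leftarrow B_3+N_B-D_B .$$
In the orders of the two cones, the added terms lie between $0$ and $2N_A$, and between $0$ and $2N_B$. So the new elements belong to the cones, and by the claim they still satisfy (10). They also satisfy $A_0+A_2=A_1+A_3$ and $B_0+B_2=B_1+B_3$ exactly.

**Step 5: the contradiction.** In the notation of Theorem 3.4, equation (10) gives
$$\langle A_1,B_0-B_1\rangle=\tfrac3{32}+O(\delta),\qquad\langle U,V\rangle=O(1),$$
$$\langle A_0,B_0+B_1\rangle+\langle A_2,B_2+B_3\rangle=O(\delta).$$
Inequality (2) for $\mathcal K'$ now reads
$$\big(\tfrac3{32}+O(\delta)\big)^2=O(\kappa(r)^2\delta)=O(\delta_0).$$
This is false for a sufficiently small $\delta_0$, which we now fix.

**Step 6: the bound.** One of the inequalities in (5) must fail. If it is the second, then
$$r>\delta^2t^4\eta^{-\sigma}=\delta^{2k+6}L^k .$$
If it is the first, then $\delta^2L<5\sigma$, and so $\delta^{2k+6}L^k<(5\sigma)^k\le(5\sigma)^kr$. In both cases
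$$L^k=O\big(r\,\kappa(r)^{4k+12}\big).$$
Finally, either $r\ge L^k$ or $\kappa(r)=O(\log2L)$. Since $r\le2\vartheta(\mathcal K)$, the theorem follows. ∎

### 4.4. The complexity of polytopes and their duals

Take $\nu=4k+48$. For an integer $L\ge2$ let
$$G_L=\{j/L:\ j=-L,\dots,L\}^\nu,\qquad\mathcal P_L=\operatorname{conv}\Phi(G_L).$$
This polytope has $N=(2L+1)^\nu$ vertices, because the polynomial $|s-s_0|^2$ exposes $\Phi(s_0)$. Its dimension is $d$, because no nonzero polynomial of degree at most four vanishes on $G_L$. In particular, the dimension does not depend on $L$.

**Corollary 4.4.** *Let $\gamma>0$, and fix $k$ with $k/(4k+48)>1/4-\gamma$. For all sufficiently large $L$, every homogeneous cone over which $\mathcal P_L$ has a lift satisfies $\vartheta(\mathcal K)\ge N^{1/4-\gamma}$.*

*Proof.* Apply Theorem 4.1 with $G=G_L$ and $C=\mathcal P_L$. ∎

Let $\bar z$ be the mean of the vertices of $\mathcal P_L$. Consider the linear program with $d$ variables and $N$ inequalities
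$$\max\{b^Ty:\ (\Phi(s)-\bar z)^Ty\le1\ \text{ for all }s\in G_L\}.\tag{12}$$
It has the gap-free dual
$$\min\big\{\tau:\ (\tau,b)\in\operatorname{cone}\{(1,\Phi(s)-\bar z):s\in G_L\}\big\},$$
whose complexity parameter is at most $d+1$ by [9]. Homogeneous cones cannot approach this.

**Corollary 4.5.** *Let $\gamma$ and $k$ be as in Corollary 4.4. For all sufficiently large $L$, every gap-free dual of (12) over a homogeneous cone, in the sense of Definition 2.1, has complexity parameter at least $N^{1/4-\gamma}$.*

*Proof.* Let $C$ be the set of vectors $b$ for which (D) has a feasible solution of value at most one. This set has a lift over $\mathcal K\times\mathbb R_+$. The optimal value of (12) is the gauge of $\mathcal P_L-\bar z$ at $b$. Hence
$$\operatorname{int}\mathcal P_L\subset C+\bar z\subset\mathcal P_L .$$
Apply Theorem 4.1 to $C+\bar z$. ∎

### 4.5. Another look at the moment body

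Let $\mathcal Q_\nu=\operatorname{conv}\Phi([-1,1]^\nu)$. Maximizing a linear function over $\mathcal Q_\nu$ is the same as maximizing a quartic over the cube. Let $r_\nu(\varepsilon)$ be the least rank of a homogeneous cone over which some set within Hausdorff distance $\varepsilon$ of $\mathcal Q_\nu$ has a lift.

**Corollary 4.6.** *Let $\nu\ge52$ and $k=\lfloor\nu/4\rfloor-12$. There are constants $c,c'>0$, depending only on $\nu$, such that for $0<\varepsilon\le1/2$,*
$$c\,\frac{\varepsilon^{-k/4}}{(\log(1/\varepsilon))^{4k+12}}\ \le\ r_\nu(\varepsilon)\ \le\ c'\,\varepsilon^{-\nu}.$$

*Proof.* For the lower bound, take $G=[-1,1]^\nu$ and $L=\varepsilon^{-1/4}$ in Theorem 4.1. For the upper bound, note that $\Phi$ is $4$-Lipschitz on the cube in the maximum norm. So $\mathcal P_L$ with $L=\lceil4/\varepsilon\rceil$ is within $\varepsilon$ of $\mathcal Q_\nu$, and it has a lift over $\mathbb R_+^N$. ∎

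Thus, up to a constant factor in the exponent, no homogeneous formulation improves on evaluating the polynomial on a grid. For $\nu\ge52$ this is a quantitative counterpart of Scheiderer's theorem [21], with rank in place of matrix order.

## 5. Conclusions

Passing from semidefinite to homogeneous cones can reduce the complexity parameter by an unbounded factor, as polygons show. It does not, in general, bring the parameter close to its optimal value. In sufficiently large fixed dimension the optimal value is bounded, while homogeneous lifts and gap-free duals can require $N^{1/4-\gamma}$. The bound places no restriction on the dimension of the cone, on the number of equations, or on the cost of constructing the formulation.

We do not know whether the exponent $1/4$ is optimal. The smallest dimension covered by the proof, $d=\binom{56}4-1$, is very large, and we do not know whether three-dimensional polytopes have bounded rank. Our bounds apply to duals built separately for each feasible set. They do not determine the further cost of the single explicit formula, valid for all data, that is sought in [18].
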